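# A Short Proof of the Optimality of Continuous Learning Automata for Stochastic Nonlinear Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns the Stochastic Non-linear Fractional Equality Knapsack (NFEK) problem, in which a resource is shared among several materials using only binary feedback. Yazidi and Hammer [13] proposed a reward-inaction automaton with artificial barriers for this problem. Their main theorem says that its mean allocation tends to the optimum when time tends to infinity, then the step size tends to zero, and then the barrier tends to zero. We give a short, self-contained proof for reward probabilities that are strictly decreasing and locally Lipschitz. One sum-of-squares identity replaces Norman's small-step theorem, the approximation of the drift and the analysis of its Jacobian. The proof shows that all three limits exist, allows the optimum to lie on the boundary, and bounds the errors due to the step size and to the barrier.

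**Keywords** Continuous Learning Automata, Stochastic Non-linear Fractional Equality Knapsack, Artificial Barriers, Lyapunov Functions.

## 1 Introduction

This paper concerns the Stochastic NFEK problem, a model of resource allocation under noisy feedback whose applications include web polling and constrained sampling [5, 6]. A knapsack is to be filled with $n\ge2$ materials. When material $i$ is tried at the amount $x_i$, it returns the value 1 with an unknown probability $p_i(x_i)$, and the value 0 otherwise. As in [13], the capacity is normalized to 1. The problem is to

$$
\text{maximize } f(x)=\sum_{i=1}^n\int_0^{x_i}p_i(s)\,ds
\quad\text{over}\quad
\Delta=\Big\{x\in\mathbb R^n: x_i\ge0,\ \sum_{i=1}^n x_i=1\Big\}.
$$

We make two assumptions throughout.

- **(A1)** Each $p_i:[0,1]\to[0,1]$ is strictly decreasing.
- **(A2)** Each $p_i$ is Lipschitz on every compact subinterval of $(0,1)$.

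Assumption (A1) is the monotonicity hypothesis of [13]. Assumption (A2) is weaker than the smoothness used there, where the $p_i$ are differentiated and the drift must have a bounded Lipschitz derivative. By (A1), $f$ is continuous and strictly concave, so it has a unique maximizer $x^*\in\Delta$.

Our subject is the Continuous Multi-action Learning Automata Solution (CMLS) of [13]. We give a new proof of its asymptotic optimality, which is Theorem 2 of that paper.

## 2 Learning Automata with Barriers: State-of-the-Art

Learning Automata (LA) were applied to the Stochastic NFEK problem by Granmo, Oommen, Myrer and Olsen [7]. Granmo and Oommen [5, 6] then obtained an asymptotically optimal scheme from a binary tree of discretized two-action automata. The CMLS replaces the tree by a single continuous automaton whose action probabilities stay above a barrier $x_{min}$.

### 2.1 The Existing Analysis

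The only earlier proof of the theorem that we know of is the original one [13]. It rests on Norman's diffusion approximation for learning with small steps [10, 11]. To apply that result, it drops the terms of order $x_{min}$ from the drift and shows that the truncated drift has a unique interior zero. It then studies the Jacobian at that zero through a matrix factorization, and argues that restoring the dropped terms moves the zero only slightly. The later analysis of barrier automata in games by Hassan, Oommen and Yazidi [8] follows the same route. Bauer et al. [2] study a related perturbed learning rule through its limiting differential equation, whose rest points are approximate equilibria.

The ingredients of our proof have the following precedents. Separable potentials are standard in population games [12]. Lyapunov functions whose gradient is built from the ratio of a state to its target distribution are studied by Benaïm [3, Theorem 5.3 and Lemma 5.5], and our identity (4) is an elementary instance of that mechanism. Convergence in law for randomly iterated contractions with state-dependent probabilities is classical [1, 4, 10]. In particular, Part 1 of our proof is a special case of a theorem of Ladjimi and Peigné [9, Theorem 2.3], and inequality (2) is the usual Doeblin–Fortet estimate. We prove everything we need directly, and invoke none of these results.

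### 2.2 Contributions of this Paper

1. We observe that, after an affine change of coordinates, the *exact* drift of the CMLS has an explicit strongly convex Lyapunov function.
2. We deduce the optimality theorem under (A1) and (A2), including the existence of each limit in its statement. No differential equation, diffusion approximation or Jacobian is needed.
3. The same argument bounds the long-run mean-square fluctuation at a fixed barrier by a constant times the step size. It bounds the loss of value caused by the barrier by $n\,x_{min}$.

### 2.3 Paper Organization

Section 3 recalls the scheme and proves the theorem. Section 4 discusses the scope of the statement, and Section 5 concludes.

## 3 The CMLS Solution and its Analysis

### 3.1 Details of the Scheme

Fix a barrier $\varepsilon=x_{min}\in(0,1/n)$ and a step size $\theta\in(0,1)$, and put $x_{max}=1-(n-1)\varepsilon$. The initial state $x(0)$ is any point of $\Delta$ whose coordinates are all at least $\varepsilon$.

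At time $t$, the automaton selects material $i$ with probability $x_i(t)$. The selection is rewarded with probability $p_i(x_i(t))$, in which case

$$
\begin{aligned}
x_i(t+1)&=x_i(t)+\theta\,(x_{max}-x_i(t)),\\
x_j(t+1)&=x_j(t)+\theta\,(x_{min}-x_j(t))\qquad(j\ne i).
\end{aligned}
$$

If there is no reward, then $x(t+1)=x(t)$.

### 3.2 Main Theorem

We write $\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_n$ for the vertices of $\Delta$.

**Theorem 1** *Assume (A1) and (A2). For every $\varepsilon=x_{min}\in(0,1/n)$ there are a point $y^\varepsilon\in\Delta$ and a constant $C_\varepsilon$ such that, for every $\theta\in(0,1)$ and every initial state:*

*(a) $\lim_{t\to\infty}E[x(t)]$ exists and does not depend on the initial state;*

*(b) $\limsup_{t\to\infty}E\|x(t)-y^\varepsilon\|^2\le C_\varepsilon\,\theta$;*

*(c) $f(x^*)-f(y^\varepsilon)\le n\varepsilon$.*

*Consequently, each of the following limits exists, and*

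$$
\lim_{x_{min}\to0}\ \lim_{\theta\to0}\ \lim_{t\to\infty}E[x(t)]=x^*.\tag{1}
$$

*Proof* Put $a=1-n\varepsilon$ and change coordinates by $x_i=\varepsilon+au_i$, so that $u$ ranges over $\Delta$. Let

$$
r_i=r_i(u_i)=x_i\,p_i(x_i),\qquad R=R(u)=\sum_{i=1}^n r_i\le1 .
$$

Since $x_{max}=\varepsilon+a$, the chain $u(t)$ moves from $u$ to $T_iu=u+\theta(e_i-u)$ with probability $r_i$. It stays at $T_0u=u$ with probability $r_0=1-R$.

We have $\varepsilon\le x_i\le x_{max}<1$. So (A2) makes $r_0,\dots,r_n$ Lipschitz functions of $u$, and (A1) gives

$$
r_i\ge\rho:=\varepsilon\min_jp_j(x_{max})>0\qquad(1\le i\le n).
$$

The rest of the proof has three parts, one for each assertion.

**Part 1: The limit in time.** We show that $E[\varphi(u(t))]$ converges for every Lipschitz $\varphi:\Delta\to\mathbb R$, with a limit independent of $u(0)$. Taking $\varphi$ to be a coordinate then gives (a).

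Let $\varphi_t(u)=E[\varphi(u(t))\mid u(0)=u]$, and let $\ell_t$ be its Lipschitz constant. Choose $K$ such that $\sum_{i=0}^n|r_i(u)-r_i(v)|\le K\|u-v\|$. We have $\varphi_{t+1}(u)=\sum_{i=0}^nr_i(u)\,\varphi_t(T_iu)$, and $T_1,\dots,T_n$ contract distances by the factor $1-\theta$. Therefore

$$
\ell_{t+1}\le(1-\theta\rho)\,\ell_t+K\max|\varphi|,\tag{2}
$$

so $\ell:=\sup_t\ell_t$ is finite.

Each value of $\varphi_{t+1}$ is an average of values of $\varphi_t$, so the intervals $[\min\varphi_t,\max\varphi_t]$ are nested. Their lengths $\omega_t$ decrease to some $\omega\ge0$, and it suffices to show that $\omega=0$.

From any state, the next $k$ moves are all $T_1$ with probability at least $\rho^k$. Hence $\varphi_{t+k}(u)$ equals $\rho^k\varphi_t(T_1^ku)$ plus $1-\rho^k$ times an average of values of $\varphi_t$. The set $T_1^k\Delta$ has diameter $\sqrt2(1-\theta)^k$, so

$$
\omega_{t+k}\le\rho^k\sqrt2\,\ell\,(1-\theta)^k+(1-\rho^k)\,\omega_t .
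$$

Letting $t\to\infty$ gives $\omega\le\sqrt2\,\ell\,(1-\theta)^k$ for every $k$. Thus $\omega=0$.

**Part 2: The Lyapunov function.** Define

$$
h_i(s)=\frac{s}{r_i(s)},\qquad
V(u)=\sum_{i=1}^n\int_0^{u_i}h_i(s)\,ds,\qquad
G(u)=\sum_{i=1}^n\Big(h_i(u_i)-\frac1{R(u)}\Big)^2 .
$$

None of these functions depends on $\theta$. Since $r_i\ge\rho$, the $h_i$ have a common Lipschitz constant $L$ on $[0,1]$.

The mean step from $u$ is $\theta w$, where, writing $h_i$ for $h_i(u_i)$,

$$
w_i=r_i-Ru_i=-R\,r_i\Big(h_i-\frac1R\Big).\tag{3}
$$

As $\sum_iw_i=0$, we obtain the key identity

$$
\langle\nabla V,w\rangle=\sum_{i=1}^n\Big(h_i-\frac1R\Big)w_i=-R\sum_{i=1}^nr_i\Big(h_i-\frac1R\Big)^2.\tag{4}
$$

The right side is at most $-\rho^2G(u)$. Every step has squared length at most $2\theta^2$, and $\nabla V$ is $L$-Lipschitz, so Taylor's formula gives

$$
E[V(u(t+1))]-E[V(u(t))]\le-\theta\rho^2E[G(u(t))]+L\theta^2 .
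$$

The left side tends to 0 by Part 1. Hence

$$
\limsup_{t\to\infty}E[G(u(t))]\le L\theta/\rho^2.\tag{5}
$$

In particular, $\min_\Delta G\le L\theta/\rho^2$ for every $\theta\in(0,1)$. So the continuous function $G\ge0$ has a zero $z\in\Delta$, which we fix independently of $\theta$. At this point, $h_i(z_i)=1/R(z)$ for all $i$.

Now $h_i(s)$ is the product of $s/(\varepsilon+as)$ and $1/p_i(\varepsilon+as)$. The first factor is nonnegative and has derivative $\varepsilon/(\varepsilon+as)^2\ge\varepsilon$. The second is increasing and at least 1. Thus $h_i(s)-h_i(s')\ge\varepsilon(s-s')$ whenever $s\ge s'$. Using $\sum_i(u_i-z_i)=0$ and then the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\varepsilon\|u-z\|^2&\le\sum_{i=1}^n\big(h_i(u_i)-h_i(z_i)\big)(u_i-z_i)\\
&=\sum_{i=1}^n\Big(h_i(u_i)-\frac1{R(u)}\Big)(u_i-z_i)\le\sqrt{G(u)}\,\|u-z\| .
\end{aligned}
$$

Put $y^\varepsilon_i=\varepsilon+az_i$. Then $\|x-y^\varepsilon\|^2\le\|u-z\|^2\le G(u)/\varepsilon^2$, and (5) gives (b) with $C_\varepsilon=L/(\rho\varepsilon)^2$.

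**Part 3: The cost of the barrier.** Write $y=y^\varepsilon$ and $R=R(z)=\sum_iy_ip_i(y_i)$. The equation $h_i(z_i)=1/R$ says that $y_ip_i(y_i)=Rz_i$. Multiplying by $a/y_i$, we get

$$
(1-n\varepsilon)\,p_i(y_i)=R\,(1-\varepsilon/y_i).\tag{6}
$$

Since $p_i\le1$, it follows that $p_i(y_i)\le R+n\varepsilon$ for every $i$. By concavity,

$$
f(x^*)-f(y)\le\sum_{i=1}^np_i(y_i)(x_i^*-y_i)\le(R+n\varepsilon)-R=n\varepsilon,
$$

which is (c).

Finally, (a), (b) and Jensen's inequality give $\lim_{\theta\to0}\lim_{t\to\infty}E[x(t)]=y^\varepsilon$. By (c), every cluster point of $y^\varepsilon$ as $\varepsilon\to0$ maximizes $f$, and so equals $x^*$. As $\Delta$ is compact, $y^\varepsilon\to x^*$. This proves (1). ∎

## 4 Scope of the Result

### 4.1 The Limit in the Barrier

Theorem 2 of [13] displays the two inner limits of (1) and expresses the outer one in words, by requiring $x_{min}$ to approach 0. That outer limit cannot be replaced by a small fixed barrier.

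Indeed, suppose that $y^\varepsilon=x^*$ for some $\varepsilon>0$. Then all coordinates of $x^*$ are positive, so optimality makes the numbers $p_i(x_i^*)$ equal. Since $R>0$, equation (6) then makes the coordinates $x_i^*$ equal. Thus, unless $x^*$ is the uniform allocation, the double limit differs from $x^*$ at every fixed barrier. Equation (1) is therefore the full content of the optimality theorem.

### 4.2 The Benchmark Environments

The exponential environment $p_i(s)=0.7e^{-is}$ used in the experiments of [13] satisfies (A1) and (A2), so Theorem 1 applies to it. The clipped linear environment $p_i(s)=\max(0.7-is,0)$ is not strictly decreasing. It lies outside the monotonicity hypothesis of [13], and outside Theorem 1.

## 5 Conclusions and Further Work

We have proved the asymptotic optimality of the CMLS for strictly decreasing, locally Lipschitz reward probabilities. Once the barriers are moved to the faces of the simplex, the ratios $u_i/r_i$ form the gradient of a strongly convex function that decreases along the exact drift. This one fact gives both the existence of a rest point and the concentration of the chain around it. Concavity then shows that the rest point is within $n\,x_{min}$ of the optimal value.

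The proof in [13] passes through a Gaussian limit for the rescaled fluctuations. That limit is not part of the optimality theorem, and we neither use nor derive it. Natural next steps are to sharpen the dependence of $C_\varepsilon$ on the barrier and to treat reward probabilities that vanish on an interval.
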